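# Asymptotically Minimax Sparse Denoising with Bounded-Size Overlapping Groups via a Pruned Set Cover Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set cover prior of Liu, Zhang and Caetano switches groups on independently, and lets a variable be nonzero only if an active group contains it. When groups overlap, some supports have far more covers than others, and the prior can be badly unbalanced. We determine what this costs in the normal means model, for groups of size at most a fixed $b$ and signals covered by $k=o(p)$ groups. On an explicit group system, the posterior mean has $b-o(1)$ times the minimax risk, for every common inclusion probability, variable potential $\theta\le1$ and symmetric unimodal slab. No system forces a larger factor. The loss can always be removed by deleting groups. A greedy rule, running in polynomial time for fixed $b$, finds a sublist on which the prior gives each of the $N_k$ admissible supports mass at least $b^{-O(kb)}/N_k$. With a Laplace slab and a suitable $\theta$, its posterior mean has maximum risk $(2+o(1))\log N_k$, and no estimator does asymptotically better. Nothing is assumed about how the groups overlap.

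## 1 Introduction

In many high-dimensional problems the relevant variables come in known groups, such as pathways of genes or patches of pixels. This knowledge helps because it shortens the list of supports that an estimator has to tell apart. For disjoint groups the benefit is well understood, and matching lower bounds are available [2].

For overlapping groups, Liu, Zhang and Caetano [1] proposed the set cover prior (SCP). In its spike and slab form, each group is active with a common probability, and only variables in active groups may be nonzero. They motivate it by observing that the most probable explanation of a support is a minimum set cover, for which guarantees were obtained in [3]. If the support is covered by $k$ out of $M$ groups of size $b$, the resulting complexity is of order $kb+k\log(M/k)$. Similar counts appear in the analysis of the latent group Lasso [4, 5].

However, this quantity counts covers, and different covers can have the same union. The number $N_k$ of distinct supports may be much smaller. A risk of order $kb+\log N_k$ can be reached by model selection over all supports [6], or by a prior that is uniform over them [7]. Such a prior gives up the independent group indicators and local factors of SCP, and merely deciding whether it allows a given support is the set cover problem. Block codes [3] do allow a separate weight for each group, but the weights are left to the user. The lower bound for overlapping groups in [8] holds up to constants and concerns a different class, in which few groups meet the support.

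This raises the question of how close independent group indicators can come to the uniform distribution on supports. We show in Section 3 that they come within a factor $b^{O(kb)}$ on *every* group system, even with a common inclusion probability. It suffices to scan the groups once for each trial probability $q$, discarding any group that those already kept cover with probability at least $q$. The rule is modeled on the greedy spanner [9]. Like Gilmer's work on union-closed families [10], its analysis tracks the entropy of a random union.

Section 4 turns to the identity design, under which the theory in [1] is also developed. With a Laplace slab and a constant potential on the variables, the pruned posterior mean attains the exact minimax constant whenever $\log N_k\gg kb\log b$. This covers all systems with bounded $b$ and $k=o(p)$. Section 5 shows that, for fixed $b$, the unpruned prior can lose a factor of $b$ even after tuning, which is the entire benefit of knowing the groups. It also evaluates the minimax risk for network sparsity on every regular graph.

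Note that our running time bound concerns the construction of the prior. We make no claim about the cost of computing its posterior.

## 2 Preliminaries on the Set Cover Prior

Let $\mathcal G=\{g_1,\dots,g_M\}$ be groups of size at most $b$ whose union is $[p]$, where $b\ge2$. For an integer $k\ge1$, let $\mathcal F_k$ consist of all sets contained in a union of at most $k$ groups. We write

$$s=kb,\qquad N_k=|\mathcal F_k|,\qquad L=\log N_k .$$

Logarithms are natural, $H$ denotes Shannon entropy, and $C$ denotes absolute constants. For $k\le p$ every $k$-subset of $[p]$ belongs to $\mathcal F_k$, so

$$L\ge k\log(p/k). \tag{1}$$

We observe $\mathbf y\sim\mathcal N(\boldsymbol\beta,I)$. The maximum risk of an estimator and the minimax risk are

$$R(\hat{\boldsymbol\beta})=\sup_{\operatorname{supp}\boldsymbol\beta\in\mathcal F_k}\mathbb E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2^2,\qquad R^*=\inf_{\hat{\boldsymbol\beta}}R(\hat{\boldsymbol\beta}).$$

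These always refer to the full system $\mathcal G$, even when the prior uses only some of its groups.

### 2.1 Prior on the Support

Given a list $\mathcal K\subseteq\mathcal G$ and $q\in(0,1]$, draw independent Bernoulli($q$) indicators $u_g$ for $g\in\mathcal K$. Let $Z=Z(\mathcal K,q)$ be the union of the groups with $u_g=1$. Each variable has an indicator $z_i$ with potential $\theta^{z_i}\,\mathbb I(z_i\le\max_{g\ni i}u_g)$, where $0<\theta\le1$. Equation (9) of [1] is the case $\theta=1$, and additional potentials on $z_i$ are among the extensions suggested there. Summing out the group indicators gives the prior on the support $T=\{i:z_i=1\}$:

$$\pi(T)=\frac{\theta^{|T|}\Pr(T\subseteq Z)}{\mathbb E(1+\theta)^{|Z|}}. \tag{2}$$

Harris's inequality [11] states that two bounded nondecreasing functions of finitely many independent real random variables have nonnegative covariance. Whenever $Z$ is a nondecreasing function of such variables, it gives

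$$\Pr(S\cup T\subseteq Z)\ge\Pr(S\subseteq Z)\Pr(T\subseteq Z). \tag{3}$$

### 2.2 Slab and Posterior Mean

Given $T$, the coefficients in $T$ are drawn independently from a symmetric unimodal density $\gamma$, and the others are zero. Let $\phi$ be the standard normal density and let $f=\gamma*\phi$. Define

$$B(y)=\frac{f(y)}{\phi(y)}=\int e^{xy-x^2/2}\gamma(x)\,\mathrm dx,\qquad \eta(y)=\frac{B'(y)}{B(y)}=y+\frac{f'(y)}{f(y)}.$$

The function $B$ is even and log-convex. It satisfies $B(y)\le e^{y^2/2}$ and has mean one under $\mathcal N(0,1)$. Since $f$ is symmetric and unimodal, $\eta$ is odd and nondecreasing, with $0\le\eta(y)\le y$ for $y\ge0$.

Put $\psi_i=\theta B(y_i)$. The posterior probability of $T$ is $w(T)/W$, where

$$w(T)=\Pr(T\subseteq Z)\prod_{i\in T}\psi_i,\qquad W=\sum_Tw(T).$$

If $t_i$ denotes the posterior probability that $i\in T$, the posterior mean is $\hat\beta_i=t_i\,\eta(y_i)$.

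A Gaussian slab overshrinks large signals even without groups [12]. Our upper bounds therefore use the Laplace slab $\gamma(x)=e^{-|x|}/2$, for which

$$|\eta(y)-y|\le1,\qquad \eta'(y)\le1,\qquad \log B(y)\ge\tfrac12(|y|-1)^2-2. \tag{4}$$

These follow, respectively, from $|f'|\le f$, from log-concavity of $f$, and from the Jensen bound $f(y)\ge e^{-|y|-1}/2$.

## 3 Set Cover Prior with Pruned Groups

By (2), the mass of a support depends on the total probability of all its covers. A group that is often covered by other groups therefore needs no indicator of its own.

### 3.1 Greedy Pruning

Fix any order of $\mathcal G$. For a given $q$, start from $\mathcal K=\emptyset$ and visit each group $g$ in turn. Add $g$ to $\mathcal K$ if and only if

$$\Pr\big(g\subseteq Z(\mathcal K,q)\big)<q. \tag{5}$$

Call the final list $\mathcal K_q$. The procedure $\mathrm{Prune}(k)$ tries $q=\frac12,\frac14,\dots$ and returns the first pair $(\mathcal K_q,q)$ with $q|\mathcal K_q|<k$.

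At most $1+\log_2M$ values of $q$ are tried. By inclusion–exclusion, the probability in (5) equals

$$\sum_{A\subseteq g}(-1)^{|A|}(1-q)^{|\{h\in\mathcal K:\ h\cap A\ne\emptyset\}|}.$$

The procedure is thus deterministic and takes time $2^b\operatorname{poly}(M,p)$. It uses neither the data nor $N_k$.

### 3.2 Nearly Uniform Prior Mass

The danger is that pruning keeps too many groups and forces $q$ to be tiny. The next lemma shows that this happens only when there really are many supports.

**Lemma 1.** *If $q\le\frac12$ and $q|\mathcal K_q|\ge k$, then $L\ge k\log(1/q)-6s$.*

*Proof.* Let $h_1,\dots,h_m$ be the first $m=\lceil k/q\rceil$ groups kept, so that $k\le mq\le3k/2$. Let $U\subseteq[m]$ contain each index independently with probability $q$, and let $u_n$ be the indicator of $n\in U$. Set $Z_n=\bigcup_{j\in U,\,j\le n}h_j$.

We first show that the union nearly determines $U$. Since $u_n$ is independent of $Z_{n-1}$, and the two together determine $Z_n$,

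$$H(Z_{n-1})+H(u_n)=H(Z_n)+H(u_n\mid Z_n)+H(Z_{n-1}\mid Z_n,u_n).$$

We have $u_n=0$ unless $h_n\subseteq Z_n$. By (5), this event has probability at most $q+\Pr(h_n\subseteq Z_{n-1})<2q$. Hence $H(u_n\mid Z_n)\le2q\log2$.

Moreover, $Z_{n-1}=Z_n$ when $u_n=0$, and otherwise the two sets differ only inside $h_n$. Hence $H(Z_{n-1}\mid Z_n,u_n)\le qb\log2$. Summing over $n$ gives

$$H(U\mid Z_m)=H(U)-H(Z_m)\le(b+2)\,mq\log2. \tag{6}$$

Next we pass to a union of at most $k$ groups. Let $X_1,X_2,\dots$ be independent and uniform on $[m]$. Let $J$ be an independent Poisson variable with mean $\nu=-m\log(1-q)$, so that $k\le\nu\le3k\log2$. We may realize $U$ as $\{X_1,\dots,X_J\}$. Define

$$U'=\{X_1,\dots,X_k\},\qquad Z'=\bigcup_{j\in U'}h_j,\qquad Y=(J,X_{k+1},\dots,X_J).$$

Then $Y$ is independent of $U'$. Condition on a value $v$ of $Y$ with $J=j\ge k$. Now $Z_m$ is a function of $Z'$, and $U'$ is one of at most $2^j$ subsets of $U$. Therefore

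$$H(U'\mid Z')=H(U'\mid Z',Y=v)\le H(U\mid Z_m,Y=v)+j\log2.$$

A Poisson variable with integer mean $k$ has median $k$, so $\Pr(J\ge k)\ge\frac12$. Averaging over these $v$ and using (6),

$$H(U'\mid Z')\le2\big(H(U\mid Z_m)+\nu\log2\big)\le(2.1b+7.1)k\le6s.$$

Every value of $U'$ has probability at most $(k/m)^k\le q^k$. Since $Z'\in\mathcal F_k$, we conclude that

$$L\ge H(Z')=H(U')-H(U'\mid Z')\ge k\log(1/q)-6s.\qquad\square$$

No prior can give every member of $\mathcal F_k$ mass greater than $1/N_k$. The pruned SCP reaches this limit up to a factor that depends on neither $p$, $M$ nor the overlaps.

**Theorem 1.** *For any group system and any $k\ge1$, let $(\mathcal K,q)$ be the output of $\mathrm{Prune}(k)$, and let $Z=Z(\mathcal K,q)$. Then:*

*(a) $\Pr(S\subseteq Z)\ge q^k$ for every $S\in\mathcal F_k$, and $\mathbb E(1+1/b)^{|Z|}\le e^{2k}$.*

*(b) $k\log(1/q)-7s\le L\le k\log(1/q)+s\log(eb)$.*

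*(c) With $\theta=1/b$, the prior (2) satisfies $\pi(S)\ge(e^8b)^{-s}/N_k$ for every $S\in\mathcal F_k$.*

*Proof.* A kept group is active with probability $q$. A discarded group was covered with probability at least $q$ when it was visited, and later additions only increase this probability. So every group of $\mathcal G$ lies in $Z$ with probability at least $q$, and (3) gives the first claim of (a). The second follows from $|Z|\le b\sum_gu_g$:

$$\mathbb E(1+1/b)^{|Z|}\le\big(1+q(e-1)\big)^{|\mathcal K|}\le e^{2k}.$$

The lower bound in (b) is trivial if $q=\frac12$. Otherwise the procedure rejected $2q$, and Lemma 1 gives $L\ge k\log(1/q)-k\log2-6s$, which suffices.

For $\theta=1/b$, part (a) and $2k\le s$ give $\pi(S)\ge q^k(eb)^{-s}$ on $\mathcal F_k$. Summing over $S$ proves the upper bound in (b). Inserting $q^k\ge e^{-7s}/N_k$ proves (c). $\square$

Part (b) is of separate interest. For fixed $b$, it determines $\log N_k$ within $O(k)$ in polynomial time, although membership in $\mathcal F_k$ is NP-hard to decide for $b\ge3$.

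## 4 Analysis of the Posterior Mean

The usual prior mass arguments lose constant factors. To retain the exact constant, we analyze the posterior mean directly.

### 4.1 Risk and Coverage Probability

The following bound replaces the cost of the cheapest cover by the probability of being covered. Harris's inequality controls the missed signal. Stein's identity controls the false positives, in the spirit of [13].

**Theorem 2.** *Let $Z\subseteq[p]$ be a random set satisfying (3). Use the prior (2) with the Laplace slab and $\theta=e^{-a}/b$, where $a>0$. Let $\boldsymbol\beta$ have support $S$, and put*

$$c=-\log\Pr(S\subseteq Z),\qquad \Lambda=\log\mathbb E(1+1/b)^{|Z|}.$$

*Then the posterior mean satisfies*

$$\mathbb E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2^2\le\Big(\sqrt{2c+2|S|(a+\log b+3)}+2\sqrt{|S|}\Big)^2+\frac{c+\Lambda}{a}.$$

*Proof.* Assume $c<\infty$, and consider first the coordinates in $S$. By (3),

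$$\sum_Tw(T)\prod_{i\in S\setminus T}\psi_i\le e^c\sum_Tw(T\cup S)\le e^c\,2^{|S|}\,W.$$

Jensen's inequality under the posterior gives $\sum_{i\in S}(1-t_i)\log\psi_i\le c+|S|\log2$. Together with (4), this shows for every $\mathbf y$ that

$$\sum_{i\in S}(1-t_i)(|y_i|-1)^2\le2c+2|S|(a+\log b+3). \tag{7}$$

Also by (4), $|\hat\beta_i-y_i|\le(1-t_i)|y_i|+t_i$. Hence

$$|\hat\beta_i-\beta_i|\le|y_i-\beta_i|+1+(1-t_i)\big||y_i|-1\big|.$$

Minkowski's inequality and (7) now bound the risk on $S$ by the first term in the theorem.

Next let $i\notin S$, so that $y_i\sim\mathcal N(0,1)$. The posterior odds of $i\in T$ equal $B(y_i)$ times a function of the other coordinates. Thus $\partial t_i/\partial y_i=t_i(1-t_i)\eta$, where $\eta$ is evaluated at $y_i$. Stein's identity, applied to $t_i\eta$, reads

$$\mathbb E[y_it_i\eta]=\mathbb E\big[t_i\eta'+t_i(1-t_i)\eta^2\big].$$

All terms are integrable because $|\eta|\le|y_i|$ and $0\le\eta'\le1$. Since $\eta(y_i-\eta)\ge0$, rearranging yields

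$$\mathbb E\hat\beta_i^2=\mathbb E\big[t_i\big(\eta'-\eta\,(y_i-\eta)\big)\big]\le\mathbb E\,t_i. \tag{8}$$

It remains to count the false inclusions. Keeping only the terms with $T\subseteq S$ gives $W\ge e^{-c}\prod_{i\in S}(1+\psi_i)$. As $e^a\psi_i=B(y_i)/b$,

$$\sum_T\frac{w(T)}{W}e^{a|T\setminus S|}
=\frac1W\,\mathbb E_Z\prod_{i\in Z\cap S}(1+\psi_i)\prod_{i\in Z\setminus S}\Big(1+\frac{B(y_i)}b\Big)
\le e^c\,\mathbb E_Z\prod_{i\in Z\setminus S}\Big(1+\frac{B(y_i)}b\Big).$$

Outside $S$, the variables $B(y_i)$ are independent with mean one. So the right side has expectation at most $e^{c+\Lambda}$. Jensen's inequality gives $\sum_{i\notin S}\mathbb E\,t_i\le(c+\Lambda)/a$, and (8) completes the proof. $\square$

### 4.2 Exact Minimaxity

We now apply this bound to the pruned prior and show that it cannot be improved to first order. Without groups, the constant 2 is classical [14].

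**Theorem 3.** *For any group system and any $k\ge1$, let $(\mathcal K,q)$ be the output of $\mathrm{Prune}(k)$. Let $\hat{\boldsymbol\beta}$ be the corresponding SCP posterior mean with the Laplace slab and $\theta=e^{-a}/b$, where $a=\sqrt{1+b^{-1}\log(1/q)}$. Then*

$$2L-10\,s^{1/4}L^{3/4}\le R^*\le R(\hat{\boldsymbol\beta})\le2L+C\big(\sqrt{sL}+s\log b\big).$$

*If $L/(s\log b)\to\infty$, then each of $R^*$, $R(\hat{\boldsymbol\beta})$ and $2k\log(1/q)$ equals $(2+o(1))\log N_k$. This holds in particular when $b$ is bounded and $k=o(p)$.*

*Proof.* Put $c_0=k\log(1/q)$. Theorem 1 gives $c\le c_0\le L+7s$ for every $S\in\mathcal F_k$, and $\Lambda\le2k\le s$. Both $sa$ and $(c_0+s)/a$ equal $\sqrt{s(s+c_0)}$. Expanding the square in Theorem 2 proves the upper bound.

For the lower bound we construct a random signal whose observation is close to pure noise in Kullback–Leibler divergence. We then convert this into a risk bound by the method of [15]. We may assume $L\ge s$, since the bound is otherwise negative.

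Let $A$ be uniform on $\mathcal F_k$. Define

$$r_i=\Pr\big(i\in A\mid A\cap[i-1]\big),\qquad \mu_i=\sqrt{2\log(1/r_i)},\qquad x_i=\mu_i\,\mathbb I(i\in A),$$

with $\mu_i=0$ if $r_i=0$. Let $V=\mathbb E\|\mathbf x\|_2^2=2\,\mathbb E\sum_ir_i\log(1/r_i)$. The chain rule for $H(A)=L$, together with $0\le-(1-r)\log(1-r)\le r$, gives

$$2(L-s)\le V\le2L.$$

Let $\boldsymbol\xi\sim\mathcal N(0,I)$, and let $D$ be the divergence of the law of $\mathbf x+\boldsymbol\xi$ from $\mathcal N(0,I)$. Given $A\cap[i-1]$, the $i$-th coordinate of $\mathbf x+\boldsymbol\xi$ is independent of the earlier ones. Its density relative to $\mathcal N(0,1)$ is

$$\rho_i(y)=1-r_i+r_ie^{\mu_iy-\mu_i^2/2}.$$

The divergence of this conditional law is $(1-r_i)\,\mathbb E_\xi\log\rho_i(\xi)+r_i\,\mathbb E_\xi\log\rho_i(\mu_i+\xi)$. The first term is nonpositive by Jensen's inequality. The second is at most

$$r_i\,\mathbb E_\xi\log(1+e^{\mu_i\xi})\le r_i(1+\mu_i).$$

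By the chain rule and convexity of the divergence,

$$D\le\mathbb E|A|+\mathbb E\|\mathbf x\|_1\le s+\sqrt{sV}\le3\sqrt{sL}.$$

Let $\operatorname{mmse}(t)$ be the Bayes risk for estimating $\mathbf x$ from $\sqrt t\,\mathbf x+\boldsymbol\xi$. It is nonincreasing in $t$ and at most $V$. The I-MMSE formula [16] states that the mutual information between $\mathbf x$ and $\mathbf x+\boldsymbol\xi$ is $\frac12\int_0^1\operatorname{mmse}(t)\,\mathrm dt$. This information also equals $V/2-D$. Hence for $0<\delta\le1$,

$$2D=\int_0^1\big(V-\operatorname{mmse}(t)\big)\,\mathrm dt\ge\delta\big(V-\operatorname{mmse}(1-\delta)\big).$$

The signal $\sqrt{1-\delta}\,\mathbf x$ always has support in $\mathcal F_k$, so

$$R^*\ge(1-\delta)\operatorname{mmse}(1-\delta)\ge V-\delta V-2D/\delta.$$

Taking $\delta=(s/L)^{1/4}$ proves the lower bound. The asymptotic claims follow from Theorem 1(b) and (1). $\square$

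### 4.3 Extension to Unknown Sparsity

One more level in the hierarchy removes the need to know $k$. For $0\le j\le\lceil\log_2M\rceil$, let $(\mathcal K_j,q_j)$ be the output of $\mathrm{Prune}(2^j)$, and draw $Z^{(j)}=Z(\mathcal K_j,q_j)$ independently. Draw an independent level $J\in\{-1,\dots,\lceil\log_2M\rceil\}$ with $\Pr(J\ge j)=\exp(-5\cdot2^j)$ for each of these $j\ge0$. Set $Z=\bigcup_{0\le j\le J}Z^{(j)}$.

**Corollary 1.** *Use this $Z$ in (2), with the Laplace slab and $\theta=e^{-a}/b$ for some $a\ge1$. Then, simultaneously for all $1\le k\le M$,*

$$R(\hat{\boldsymbol\beta})\le(2+1/a)L+C\big(\sqrt{sL}+s(a+\log b)\big).$$

*Proof.* The set $Z$ is nondecreasing in $J$ and in all group indicators, so (3) holds. Theorem 1(a) gives

$$e^\Lambda\le1+\sum_{j\ge0}\exp(-5\cdot2^j+4\cdot2^j)\le2.$$

Choose $j$ with $k\le2^j<2k$. The stopping rule shows that $q_j$ is at least the value $q$ returned by $\mathrm{Prune}(k)$. Every group lies in $Z^{(j)}$ with probability at least $q_j$. Hence $\Pr(S\subseteq Z)\ge e^{-10k}q^k$ for $S\in\mathcal F_k$, and so $c\le L+12s$. Now apply Theorem 2. $\square$

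## 5 Examples

We next show that pruning can be necessary, and then use it to evaluate the minimax risk on regular networks.

### 5.1 The Price of Keeping All Groups

Fix $b\ge2$ and let $k\ge b$. Take $k$ *hub* variables, $k^2$ *leaf* variables, and $k^2$ disjoint *blocks* of $b$ further variables each. The groups are the blocks, together with all sets made of one leaf and $b-1$ hub variables. For $b=2$, they are the edges of a complete bipartite graph and of a separate matching.

Each leaf has many covers, while each block has only one. A common inclusion probability cannot suit both.

For any system, let $R_{\mathrm{full}}$ be the infimum of $R(\hat{\boldsymbol\beta})$ over the SCP posterior means with $\mathcal K=\mathcal G$. The infimum runs over all $q,\theta\in(0,1]$ and all symmetric unimodal slabs. It includes the basic spike and slab SCP of [1] with any slab variance.

**Theorem 4.** *Fix $b\ge2$. For the system above, as $k\to\infty$,*

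$$R^*=(2+o(1))\,k\log k,\qquad R_{\mathrm{full}}=(2b+o(1))\,k\log k.$$

*For every sequence of systems with group size at most $b$ and $k=o(p)$, we have $R_{\mathrm{full}}\le(b+o(1))R^*$.*

*Proof.* We begin with the last claim. Take $q=1$ and $\theta=ke^{-a}/(pb)$, where $a=\sqrt{\log(p/k)}$. By (2), this is the prior of Theorem 2 for a set $Z$ containing each variable independently with probability $k/p$. For that set, $c\le s\log(p/k)$ and $\Lambda\le k$. Hence

$$R_{\mathrm{full}}\le(2b+o(1))\,k\log(p/k),$$

and the claim follows from (1) and Theorem 3.

In the example, a member of $\mathcal F_k$ is specified by a subset of the hub, at most $k$ leaves or blocks, and a subset of their variables. Thus

$$k^k\le\binom{k^2}{k}\le N_k\le2^k(2ek)^k2^{s},$$

and Theorem 3 gives the value of $R^*$.

It remains to bound $R_{\mathrm{full}}$ from below. Fix $\varepsilon\in(0,1)$, and take any $q$, $\theta$ and $\gamma$. Set

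$$\tau=(1-\varepsilon)\sqrt{2\log k},\qquad\mu=(1-\varepsilon)\tau,\qquad\psi=\theta B(\tau),\qquad\bar t=\min\big\{1,\ \psi,\ q\psi(1+\psi)^{b-1}\big\}.$$

Below, $k$ is large in terms of $b$ and $\varepsilon$ only.

*Case 1: $\bar t\,\eta(\tau)\le\varepsilon\mu$.* Let $\boldsymbol\beta$ equal $\mu$ on $k$ blocks and zero elsewhere. A block $g$ meets no other group, so for $i\in g$,

$$t_i=\frac{q\,\psi_i\prod_{j\in g\setminus\{i\}}(1+\psi_j)}{1-q+q\prod_{j\in g}(1+\psi_j)}.$$

The denominator is at least $1$, and it is also at least $q\prod_{j\in g\setminus\{i\}}(1+\psi_j)$. On a given signal block, all $|y_j|$ are at most $\tau$ with probability at least $1-\varepsilon$. On that event $t_i\le\bar t$, and so $|\hat\beta_i|\le\varepsilon\mu$ throughout the block. The risk is therefore at least

$$(1-\varepsilon)^3\,kb\,\mu^2=2(1-\varepsilon)^7\,bk\log k.$$

*Case 2: $\bar t\,\eta(\tau)>\varepsilon\mu$.* Then $\eta(\tau)\ge1$. Since $\eta(\tau)\le\tau$, we also have $\bar t\ge\delta:=\varepsilon(1-\varepsilon)$.

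Each leaf lies in $n=\binom{k}{b-1}$ groups. As $1+\psi\le2e^{\tau^2/2}=o(k)$, we have $n\ge(1+\psi)^{b-1}$. Consequently $\psi\min\{1,nq\}\ge\bar t\ge\delta$.

By (3), the posterior odds of including a leaf $v$ are at least

$$\psi_v\Pr(v\in Z)=\psi_v\big(1-(1-q)^n\big)\ge\tfrac12\,\psi_v\min\{1,nq\}.$$

When $y_v\ge\tau$, these odds are at least $\delta/2$, and hence $\hat\beta_v\ge\delta/3$. The risk at $\boldsymbol\beta=\mathbf 0$ is therefore at least

$$\frac{\delta^2}{9}\,k^2\Pr\big(\mathcal N(0,1)\ge\tau\big)=k^{2-(1-\varepsilon)^2-o(1)},$$

which exceeds $2bk\log k$ for large $k$.

Both bounds are uniform in $q$, $\theta$ and $\gamma$. Letting $\varepsilon\to0$ finishes the proof. $\square$

The value $(2b+o(1))k\log k$ is also the minimax risk for arbitrary $kb$-sparse vectors in this dimension [14]. To first order, the full SCP thus gains nothing from the groups here, while the pruned SCP gains the largest possible factor.

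### 5.2 Network Sparsity

In the network experiments of [1], the groups are the edges of a graph. For regular graphs, the minimax risk turns out to depend to first order only on $p$, $k$ and the degree.

**Corollary 2.** *Let $\mathcal G$ be the edge set of a simple $d$-regular graph on $p$ vertices, where $d\ge1$ may grow with $p$, and let $k=o(p)$. Then both $R^*$ and the maximum risk of the estimator in Theorem 3 equal*

$$(2+o(1))\,k\Big(\log\frac pk+\log\min\Big\{d,\frac pk\Big\}\Big).$$

*Proof.* Counting sets of edges gives $N_k\le4^k(epd/2k)^k$. Counting sets of vertices gives $N_k\le(ep/2k)^{2k}$.

For the reverse bound, let $(\mathcal K,q)$ be the output of $\mathrm{Prune}(k)$. If at least half of the edges are kept, then $q<4k/(pd)$.

Otherwise, let $\ell_v$ be $q$ times the number of kept edges at $v$. Then $\sum_v\ell_v<2k$. By regularity, the average of $\ell_v+\ell_w$ over all edges $\{v,w\}$ is below $4k/p$. Some discarded edge therefore has $\ell_v+\ell_w<8k/p$. No kept edge contains both of its endpoints, so they are covered independently, and

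$$q\le\Pr(\{v,w\}\subseteq Z)\le\ell_v\ell_w<16k^2/p^2.$$

In either case, Theorem 1(b) matches the smaller of the two counting bounds on $L$ up to $O(k)$. Theorem 3 completes the proof. $\square$

In particular, once $d\ge p/k$, no estimator gains anything at first order in maximum risk from knowing the graph.

## 6 Conclusion and Discussion

For groups of bounded size and $k=o(p)$, we determined how far the spike and slab set cover prior can be improved in the normal means model. Tuning alone can leave a factor of $b$. Greedy pruning, with a Laplace slab and a suitable variable potential, reaches the minimax constant on every group system while keeping independent group indicators with a common probability.

Two questions remain. When $\log N_k=O(kb\log b)$, our bounds do not match, and we do not know whether the factor $\log b$ is necessary. Also, Theorem 1 concerns only the prior and so holds for any design, whereas the risk bounds use $X=I$. It would be interesting to find their counterpart in compressive sensing.
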